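# Query-Efficient Black-Box Reductions in Bayesian Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ agents with independent types and values in $[0,1]$. Dughmi, Hartline, Kleinberg and Niazadeh showed that polynomially many queries to an allocation algorithm suffice to turn it into an exactly Bayesian incentive compatible (BIC) mechanism in which each agent loses at most $\epsilon$ in expected value. With $N$ types per agent, we obtain the same guarantees in expected polynomial time with $\tilde O(N/\epsilon^2)$ expected queries in total, whatever the number of agents. When $n\ge C\epsilon^{-2}\log(N/\epsilon)$, this is optimal up to logarithmic factors among reductions that output only outcomes returned by the algorithm, even if they need only be $\epsilon$-BIC. For type spaces of fixed doubling dimension $\Delta\ge2$ we use $\tilde O(\epsilon^{-\Delta-2})$ expected queries, against a lower bound of $\Omega(\epsilon^{-\Delta})$ in the same model for integer $\Delta$. For bounded linear valuations in fixed dimension $d\ge4$, $\tilde O(\epsilon^{-d/2-2})$ expected queries suffice.

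## 1 Introduction

We strengthen the main theorem of Dughmi et al. (2021): *for independent types and bounded values, an algorithm can be made exactly Bayesian incentive compatible with an expected number of queries that is nearly linear in the size of one agent's type space, nearly quadratic in $1/\epsilon$, and independent of the number of agents.* Here $\epsilon$ is the additive loss in each agent's expected value, and a query is one run of the algorithm.

Bayesian black-box reductions originate with Hartline and Lucier (2010), who treated single-dimensional agents. Bei and Huang (2011) and Hartline et al. (2015) gave multi-dimensional reductions, which are approximately BIC in general. Dughmi et al. (2021) reached exact BIC by means of Bernoulli factories, and Cai et al. (2021) extended their method to revenue. Gergatsouli et al. (2019) proved that the number of queries must grow exponentially in a power of the dimension. For dominant strategies, Banihashem et al. (2026) prove a stretched-exponential lower bound with only two types per agent.

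These results leave open the degree of the polynomial for BIC, which Dughmi et al. did not try to optimize. In doubling dimension $\Delta$ they draw $m=\Theta(\epsilon^{-\Delta-1})$ surrogate types per agent. They then run $\tilde O(m^2/\epsilon^2)$ Bernoulli races, each bounded by $\tilde O(h^4m^2/\epsilon^4)$ queries, where $h=O(m)$ is the range of the prices. These bounds add up to $\tilde O(n\,\epsilon^{-8\Delta-14})$. We know of no later improvement for exact BIC in this generality.

Our bounds on the total expected number of queries are as follows (Theorems 5.2 and 7.1).

| Type spaces | Upper bound, all $n$ | Lower bound |
|---|---|---|
| At most $N$ types | $\tilde O(N/\epsilon^2)$ | $\Omega(N/\epsilon^2)$ for $n\ge C\epsilon^{-2}\log(N/\epsilon)$ |
| Fixed doubling dimension $\Delta\ge2$ | $\tilde O(\epsilon^{-\Delta-2})$ | $\Omega(\epsilon^{-\Delta})$ for $n=1$ and integer $\Delta$ |
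| Bounded linear, fixed dimension $d\ge4$ | $\tilde O(\epsilon^{-d/2-2})$ | none proved here |

The lower bounds apply to reductions that must output an outcome they have seen the algorithm return. The second row is the setting of Dughmi et al., with the same access to the problem. The third row bears on their question about milder dependence on the type space: for $d>4$ it is smaller than the size $\Theta(\epsilon^{-d})$ of an $\epsilon$-net of a $d$-dimensional type space.

**Unbiased choice from samples.** Following Hartline et al. (2015), we replace each report by a surrogate type. To an agent, a surrogate is an urn of outcomes, and exact BIC requires the choice among urns to respond exactly to their unknown mean values. We estimate the choice probabilities without bias by a Newton interpolation series (Kergin 1980; Micchelli 1980) whose nodes are independent empirical means. We then average over rearrangements of the samples. After this averaging, concentration holds for *every* data set, and exact sampling needs further computation but no further queries.

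Randomly truncated series are a standard way to remove bias; see Chopin et al. (2024). Averaging over rearrangements underlies the factories of Nacu and Peres (2005), Łatuszyński et al. (2011) and Koskela et al. (2025). Paes Leme and Niazadeh (2026) absorb a rare signed error with a small reserve of probability, as we also do.

**Sharing queries among agents.** The surrogate of a truthful agent must have a prescribed distribution, a property called stationarity. Dughmi et al. enforce it by simulating a whole market of replicas, each with its own queries. We instead allocate in $\log_2(1/\epsilon)$ rounds. Each round commits half of the remaining probability, and the prices of the next round correct its error in demand. The resulting rule is stationary even conditionally on the samples. This lets all agents use the same queries.

**Organization.** Section 2 collects sampling tools, and Section 3 constructs the estimator. Section 4 solves a single-agent problem with capacities. Section 5 derives the reduction, and Section 6 supplies its payments. Section 7 proves the lower bounds.

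## 2 Basics of Exact Sampling

We charge unit time for real arithmetic, elementary functions, a uniform random real, a sample from a prior, a value evaluation, and a query. All sets and functions are assumed measurable. The notation $\tilde O$ hides factors polylogarithmic in $N$ and $1/\epsilon$, and never hides dependence on $n$.

We use Hoeffding's (1963) inequality, which also holds for sampling without replacement, and the following Bernoulli factory.

**Theorem 2.1 (Huber 2016).** Given $C>1$, $\kappa>0$ and a coin of unknown bias $p$ with $Cp\le1-\kappa$, one can flip a coin of bias $Cp$ using $O(C/\kappa)$ expected flips and time.

A *$B$-estimate* of a vector $z$ is a random vector with mean $z$ whose $\ell_1$ norm is always at most $B$.

**Lemma 2.2.** Let $y\in\mathbb R^m$ be a probability vector with all entries at least a known $\kappa>0$. One can sample exactly from $y$ using $O(mB^2/\kappa)$ independent $B$-estimates of $y$ in expectation.

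*Proof.* One estimate yields a coin of bias $(B-y_j)/(2B)$. Doubling this coin by Theorem 2.1 and complementing it gives bias $y_j/B$, at expected cost $O(B/\kappa)$. Now run the Bernoulli race of Dughmi et al.: repeatedly flip the coin of a uniformly random $j$, and output the first index to show heads. The output has law $y$, and the race takes $mB$ trials in expectation. ∎

## 3 Unbiased Choice from Samples

### 3.1 Urns and parameters

We identify a type with its valuation, a function $t$ from outcomes to $[0,1]$. There are at most $m$ urns. Urn $j$ is a distribution $\mathcal D_j$ on outcomes, and its value to type $t$ is $w_j(t)=\mathbb E_{o\sim\mathcal D_j}t(o)$. Let $\mathcal S$ be the simplex of distributions on urns.

Until Section 5.3 we take $\epsilon=2^{-L}$ for an integer $L\ge1$. We are given *capacities* $c\in\mathcal S$ with $c_j\ge\epsilon^2/m$ for all $j$. Set
$$
\delta=\frac{\epsilon^3}{20m^2},\quad \ell=2\ln\frac5\delta,\quad \rho=\frac1{120\ell},\quad \Lambda=\frac{64\sqrt\ell}{\rho},\quad K=\frac{m\ell^2\Lambda^2}{\epsilon^2}.
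$$
Urn $j$ has batch size $K_j=\lceil c_jK\rceil$ and temperature $\tau_j=\Lambda/\sqrt{K_j}$. From $c_jK\ge\ell^2\Lambda^2$ and $\sum_j\sqrt{c_j}\le\sqrt m$ we get
$$
K_j\le2c_jK,\qquad \ell\tau_j\le1,\qquad \ell\langle\tau,c\rangle\le\epsilon,\qquad m\delta\le\epsilon c_j/20. \tag{1}
$$
An unsubscripted norm means $\|h\|=\max_j|h_j|/\tau_j$.

### 3.2 Random selection with unequal temperatures

Urns of small capacity will receive few samples, so they need higher temperatures. We use the heteroscedastic extreme value model (Bhat 1995).

**Definition 3.1.** Let $g_j$ be independent standard Gumbel variables. For a real vector $b$, let $x(b)\in\mathcal S$ be the law of $J=\arg\max_j(b_j+\tau_jg_j)$.

Thus $x=\nabla\Phi$ for the convex function $\Phi(b)=\mathbb E\max_j(b_j+\tau_jg_j)$. Since $\mathbb E(g_j-\ell)^+\le e^{-\ell}$,
$$
\mathbb E[\tau_Jg_J]\le\ell\langle\tau,x(b)\rangle+\delta. \tag{2}
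$$

**Lemma 3.2.** The map $x$ extends holomorphically to a neighborhood of the points $b+h$ with $b$ real, $h$ complex and $\|h\|\le1/4$. At these points:

(a) A complex $3$-estimate of $x(b+h)$ can be drawn in time $O(m)$. In particular, $\|x(b+h)\|_1\le3$.

(b) If $\|h\|\le3\rho$, then $|x_j(b+h)-x_j(b)|\le x_j(b)/10+2e^{-\ell/2}$ for all $j$.

*Proof.* Put $z_k(y)=e^{(b_k-y)/\tau_k}$ and $S(y)=\sum_kz_k(y)$. The winner $J$ and the winning value $Y$ have joint density $\tau_j^{-1}z_j(y)e^{-S(y)}$. As $\Pr[Y\le y]=e^{-S(y)}$, the variable $S=S(Y)$ is standard exponential.

Let $\zeta_k=h_k/\tau_k$. Substituting $b+h$ in the density gives
$$
x_j(b+h)=\mathbb E\big[\mathbf 1\{J=j\}\,e^{U}\big],\qquad U=\zeta_J-\sum\nolimits_kz_k(Y)(e^{\zeta_k}-1).
$$
For $\|h\|<0.3$ we have $|U|\le0.3+S/2$, so the integral converges uniformly and defines the holomorphic extension. For $\|h\|\le1/4$ we have $|e^{\zeta_k}-1|\le\min\{0.3,\,2|\zeta_k|\}$.

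For (a), draw $(J,Y)$ at the point $b-\tau\ln2$, where the density is $(2\tau_j)^{-1}z_je^{-S/2}$. Return the $J$-th unit vector multiplied by $2\exp\big(\zeta_J-\sum_kz_k(Y)(e^{\zeta_k}-\tfrac12)\big)$. This has mean $x(b+h)$. Because $\operatorname{Re}e^{\zeta_k}\ge0.7$, its norm is at most $2e^{1/4}<3$.

For (b), on the event $S\le\ell$ we have $|U|\le3\rho(1+2\ell)\le3/40$, and so $|e^U-1|\le1/10$. The event $S>\ell$ contributes at most $\int_\ell^\infty e^{1/4+0.3s}e^{-s}\,ds\le2e^{-\ell/2}$. ∎

### 3.3 The Newton series estimator

Fix a real price vector $p$, and let $f(b)=x(b-p)$. Our goal is to estimate $f(w(t))$. For real vectors $a_i$ and $u_i$, define the divided difference
$$
f[a_0,\dots,a_k](u_0,\dots,u_{k-1})=\frac1{k!}\,\mathbb E_\theta\,D^kf\Big(\sum\nolimits_i\theta_ia_i\Big)(u_0,\dots,u_{k-1}),
$$
where $\theta$ is uniform on the simplex with $k+1$ vertices. Equivalently, one integrates $D^kf$ against Lebesgue measure on that simplex. The fundamental theorem of calculus in the last node gives
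$$
f[a_0,\dots,a_{k-1},w](u)=f[a_0,\dots,a_k](u)+f[a_0,\dots,a_k,w](u,w-a_k).
$$
Iterating gives Newton's formula: for every $k'\ge1$,
$$
f(w)=\sum_{k<k'}f[a_0,\dots,a_k]\big((w-a_i)_{i<k}\big)+f[a_0,\dots,a_{k'-1},w]\big((w-a_i)_{i<k'}\big). \tag{3}
$$
Let $\omega_i$ be independent and uniform on the complex unit circle. For $k\ge1$ and nonzero $u_i$, Cauchy's formula in $k$ variables gives
$$
f[a_0,\dots,a_k](u)=\frac{k^k}{k!}\prod_{i<k}\frac{\|u_i\|}{\rho}\cdot\mathbb E_{\theta,\omega}\Bigg[\prod_{i<k}\bar\omega_i\cdot f\Big(\sum_{i\le k}\theta_ia_i+\frac\rho k\sum_{i<k}\frac{\omega_iu_i}{\|u_i\|}\Big)\Bigg]. \tag{4}
$$
Since $k^k/k!\le e^k$, the $\ell_1$ norm of (4) is at most $3\prod_{i<k}(e\|u_i\|/\rho)$.

A *batch* consists of a list of $K_j$ outcomes for each urn $j$. Its *mean* for type $t$ is the vector whose $j$-th entry averages $t$ over the $j$-th list. A *block of depth $R$* consists of $R+1$ pairs of batches, numbered $0,\dots,R$. A *random swap* of a pair exchanges each outcome of the first batch with the corresponding outcome of the second, independently with probability $1/2$.

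**Definition 3.3.** Given a block and a type $t$, apply independent random swaps $\sigma=(\sigma_0,\dots,\sigma_R)$. Let $a_k$ and $a_k'$ be the two means of pair $k$ after its swap, and let $h_k=a_k'-a_k$. The *Newton series estimator* is
$$
\hat x(t,p)=\sum_{k=0}^R2^k\,\mathbb E_\sigma\,f[a_0,\dots,a_k](h_0,\dots,h_{k-1}).
$$

**Lemma 3.4.** For all $t$ and $p$:

(a) For every block, the entries of $\hat x(t,p)$ sum to $1$, and $\|\hat x(t,p)\|_1\le2$.

(b) If $\Pr[R\ge k]=2^{-k}$ and the block is filled with independent samples from the urns, then $\mathbb E\,\hat x(t,p)=x(w(t)-p)$.

(c) For every block, a $6$-estimate of $\hat x(t,p)$ can be drawn in expected time $\mathrm{poly}(m,1/\epsilon,R)$, without sampling the urns.

*Proof.* Fix the block. The $j$-th entry of $h_k$, divided by $\tau_j$, is a sum of random signs whose squared coefficients total at most $1/(K_j\tau_j^2)=\Lambda^{-2}$. Hence $\Pr_\sigma[\|h_k\|^2>s]\le2me^{-\Lambda^2s/2}$, and
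$$
\mathbb E_\sigma\|h_k\|^2\le\frac{2(\ln(2m)+1)}{\Lambda^2}\le\frac{2\ell}{\Lambda^2}\le\Big(\frac{\rho}{16e}\Big)^2. \tag{5}
$$
Let $M_k=\prod_{i<k}(e\|h_i\|/\rho)$. The swaps are independent, so $\mathbb E_\sigma M_k^2\le16^{-2k}$ and $\mathbb E_\sigma M_k\le16^{-k}$.

(a) The term $k=0$ lies in $\mathcal S$. The entries of every other term sum to zero, because $\sum_jf_j\equiv1$. By (4), the norm is at most $1+3\sum_{k\ge1}8^{-k}\le2$.

(b) Regard the block as the start of an infinite sequence of pairs that is independent of $R$. The weight $2^k$ then cancels $\Pr[R\ge k]$, and the series converges absolutely.

Swapping preserves the joint law of the samples. So, given $a_0,\dots,a_k$, the vectors $a_i'$ are independent with mean $w=w(t)$. By multilinearity, replacing each $h_i$ by $w-a_i$ does not change the expectation. We obtain the expected terms of (3).

By Jensen's inequality, $\mathbb E\|w-a_i\|\le\mathbb E\|h_i\|$. The remainder in (3) therefore has expected $\ell_1$ norm at most $3\cdot16^{-k'}$, which tends to zero.

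(c) We estimate the terms separately and add the results. For $k=0$, draw $\sigma_0$ and return a unit vector sampled from $f(a_0)$.

For $k\ge1$, let $\mu_i=\mathbb E_\sigma\|h_i\|$ and $\tau_*=\min_j\tau_j$. Since $\tau_*\|h_i\|\le1$, one random swap yields a coin of bias $\tau_*\mu_i$. Using Theorem 2.1 with $C=4e/(\rho\tau_*)$, flip for each $i<k$ a coin of bias $4e\mu_i/\rho$. This bias is at most $1/4$ by (5). If any coin shows tails, return $0$.

Otherwise draw each $\sigma_i$, $i<k$, with probability proportional to $\|h_i\|$, by rejection sampling. This takes $1/(\tau_*\mu_i)$ expected trials but is needed with probability at most $C\tau_*\mu_i$, so it costs at most $C$ trials on average. Draw $\sigma_k$, $\theta$ and $\omega$ uniformly. Take the estimate of Lemma 3.2(a) at the evaluation point in (4), multiply it by
$$
2^k\,\frac{k^k}{k!}\,(4e)^{-k}\prod_{i<k}\bar\omega_i,
$$
and return the real part. By (4), the mean is the $k$-th term of $\hat x(t,p)$. The norm is at most $3\cdot2^{-k}$, and these bounds sum to at most $6$. ∎

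The next lemma makes no assumption on where the outcomes came from.

**Lemma 3.5.** Fix $R$ and, for each urn, an arbitrary sufficiently long list of outcomes. Fill a *pilot* batch and a block of depth $R$ from these lists, uniformly without replacement. Let $\tilde w(t)$ be the mean of the pilot. For every $t$ there is a random variable $\xi(t)\ge0$ with $\mathbb E\,\xi(t)\le\delta$ such that, for all $p$ and $j$,
$$
|\hat x_j(t,p)-x_j(\tilde w(t)-p)|\le\tfrac12\,x_j(\tilde w(t)-p)+\xi(t).
$$

*Proof.* Let $\bar w$ be the vector of averages of $t$ over the full lists. Let $\mathcal B_k$ be the event that one of $\tilde w(t),a_0,\dots,a_k$ is at distance more than $\rho$ from $\bar w$. The $j$-th entry of each of these vectors is an average over a uniformly random $K_j$-subset of the $j$-th list. By Hoeffding's inequality,
$$
\Pr[\mathcal B_k]\le2m(k+2)e^{-2\Lambda^2\rho^2}\le(k+2)e^{-4\ell}.
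$$
Write $\tilde x=f(\tilde w(t))$. Outside $\mathcal B_k$, every point at which the $k$-th term evaluates $f$ in (4) is within $3\rho$ of $\tilde w(t)$. There Lemma 3.2(b) gives $|f_j-\tilde x_j|\le\tilde x_j/10+2e^{-\ell/2}$. On $\mathcal B_k$ we use $|f_j|\le3$ for $k\ge1$, and $|f_j-\tilde x_j|\le1$ for $k=0$.

Since $\sum_{k\ge1}2^k\mathbb E_\sigma M_k\le1/7$, we obtain $|\hat x_j-\tilde x_j|\le(0.1+1.1/7)\tilde x_j+\xi(t)$, where
$$
\xi(t)=\tfrac{16}7e^{-\ell/2}+3\sum_{k=0}^R2^k\,\mathbb E_\sigma\big[M_k\mathbf 1_{\mathcal B_k}\big].
$$
This depends on neither $p$ nor $j$. By Cauchy–Schwarz,
$$
\mathbb E\,\xi(t)\le\tfrac{16}7e^{-\ell/2}+3e^{-2\ell}\sum_{k\ge0}8^{-k}\sqrt{k+2}\le5e^{-\ell/2}=\delta.\qquad∎
$$

## 4 The Single-Agent Urns Problem with Capacities

### 4.1 Problem definition and notation

An agent draws her type from a prior $F$, which we can sample. She must receive urn $j$ with overall probability $c_j$. For a function $u$ of the type, write $u(F)=\mathbb E_{t\sim F}u(t)$. The benchmark is
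$$
\mathrm{OPT}=\sup\big\{\mathbb E_{t\sim F}\langle w(t),u(t)\rangle:\ u(t)\in\mathcal S\text{ for all }t,\ u(F)=c\big\}.
$$
A *pool* $Z$ consists of depths $R_1,\dots,R_L$ and, for each urn $j$, a list of $\big(1+2\sum_r(R_r+1)\big)K_j$ outcomes. In a *random pool* the depths are independent with $\Pr[R_r\ge k]=2^{-k}$, and the lists are then filled with independent samples from the urns.

**Theorem 4.1.** There is a rule $y(t;Z)\in\mathcal S$, defined for every pool and every valuation $t$ with values in $[0,1]$, with the following properties.

(i) *Stationarity for every pool.* $\mathbb E_{t\sim F}\,y(t;Z)=c$ for every $Z$.

(ii) *Incentives.* There is a differentiable convex function $\Psi$ such that, for a random pool, $\mathbb E_Z\,y(t;Z)=\nabla\Psi(w(t))$ for all $t$.

(iii) *Welfare.* For a random pool, $\mathbb E_Z\mathbb E_{t\sim F}\langle w(t),y(t;Z)\rangle\ge\mathrm{OPT}-10\epsilon$.

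(iv) *Sampling.* Given $t$ and $Z$, one can sample exactly from $y(t;Z)$ in expected time $\mathrm{poly}(m,1/\epsilon,\sum_rR_r)$, without sampling the urns.

### 4.2 Prices from the pilot batch

Fix a pilot batch. Let $W(u)=\mathbb E_{t\sim F}\langle\tilde w(t),u(t)\rangle$. For $c'\in\mathcal S$, let $V(c')$ be the supremum of $W(u)$ over $\mathcal S$-valued rules with $u(F)=c'$. Reassigning urns along a maximal coupling shows that $|V(c')-V(c'')|\le\|c'-c''\|_1$.

We find prices by stochastic dual descent, in the spirit of Agrawal and Devanur (2015).

**Lemma 4.2.** Let $T=\lceil16m/\delta^3\rceil$. Given a pilot and a target $c'\in\mathcal S$, one can draw prices $p_1,\dots,p_T$ in polynomial time so that the *plan* $P(t)=\frac1T\sum_sx(\tilde w(t)-p_s)$ satisfies
$$
\mathbb E\|P(F)-c'\|_1\le\delta,\qquad \mathbb E\big[W(P)+\ell\langle\tau,P(F)\rangle\big]\ge V(c')-2\delta.
$$

*Proof.* Start from $p_1=0$, and write $x_s(t)=x(\tilde w(t)-p_s)$. At step $s$, draw $t_s\sim F$ and $J_s\sim x_s(t_s)$. Set $p_{s+1}=p_s+\delta(\mathbf e_{J_s}-c')$, where $\mathbf e_j$ is the $j$-th unit vector.

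Take any $\mathcal S$-valued $u$ with $u(F)=c'$. The maximum of $\tilde w_j(t_s)-p_{s,j}+\tau_jg_j$ over $j$ is at least its average under $u(t_s)$. Taking expectations, and using (2) and $\mathbb Eg_j>0$, gives
$$
\mathbb E\big[\langle p_s,\mathbf e_{J_s}-c'\rangle\mid p_s\big]\le W(x_s)+\ell\langle\tau,x_s(F)\rangle+\delta-V(c').
$$
Expand $\|p_{s+1}\|_2^2$ and sum over $s$, using $\|\mathbf e_{J_s}-c'\|_2^2\le2$:
$$
0\le\mathbb E\|p_{T+1}\|_2^2\le2\delta T\,\mathbb E\big[W(P)+\ell\langle\tau,P(F)\rangle+2\delta-V(c')\big]\le6\delta T.
$$
This proves the second claim. For the first, observe that
$$
P(F)-c'=\frac{p_{T+1}}{\delta T}+\frac1T\sum_s\big(x_s(F)-\mathbf e_{J_s}\big).
$$
The summands are martingale differences with second moment at most $1$. The expected $\ell_1$ norm is therefore at most $\sqrt m\,\big(\sqrt{6/(\delta T)}+1/\sqrt T\big)\le\delta$. ∎

### 4.3 Allocation by halves

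**Algorithm 1** (one run on a pool $Z$).

1. Shuffle each list. Deal the outcomes into a pilot batch and $L$ blocks of depths $R_1,\dots,R_L$. Set $c^1=c$.
2. For $r=1,\dots,L$:
   - Apply Lemma 4.2 with target $c^r$, obtaining prices $p^r_s$ and a plan $P^r$.
   - Define $X^r(t)=\frac1T\sum_s\hat x(t,p_s^r)$, using block $r$.
   - Let $Y^r$ be the average of $\lceil36m/\delta^2\rceil$ independent $6$-estimates of $X^r(F)$. Each applies Lemma 3.4(c) to a fresh $t\sim F$ and a uniform $s$.
   - Let $c^{r+1}$ be a point of $\mathcal S$ nearest to $2c^r-Y^r$ in $\ell_1$.
3. Define $X(t)=\sum_r2^{-r}X^r(t)$.

The functions $X^r$ and $X$ are only ever estimated, and the run does not read the agent's report. Let $\bar X(t)=\mathbb E[X(t)\mid Z]$ be the average over runs on the same pool. The rule of Theorem 4.1 is
$$
y(t;Z)=c+(1-\epsilon)\big(\bar X(t)-\bar X(F)\big). \tag{6}
$$

**Proof overview.** Step I shows that (6) is a probability vector for every pool. Step II derives the incentive property from unbiasedness. Step III bounds the welfare, using the unspent part of each plan as a feasible rule for the next round. Step IV samples from (6).

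**Proof of Theorem 4.1.**

*Step I: feasibility and stationarity.* Fix any pool. Expectations in this step are over the run. The entries of $X(t)$ sum to $1-2^{-L}$ for every $t$. Hence $y(t;Z)$ sums to $1$, and its average over $F$ is $c$. It remains to prove positivity.

Let $u^r=2P^r-X^r$, whose entries sum to $1$. Lemma 3.5 gives $\xi^r(t)$ with $\mathbb E\,\xi^r(t)\le\delta$ and
$$
X^r_j(t)\ge\tfrac12P^r_j(t)-\xi^r(t),\qquad u_j^r(t)\ge-\xi^r(t). \tag{7}
$$
Let $u_+^r(t)\in\mathcal S$ be the normalized positive part of $u^r(t)$. Then $\|u_+^r(t)-u^r(t)\|_1\le2m\,\xi^r(t)$. Put
$$
\beta_r=2\|c^r-P^r(F)\|_1+\|Y^r-X^r(F)\|_1+2m\,\xi^r(F).
$$
The middle term has expectation at most $\delta$, by the number of estimates averaged in $Y^r$. Thus $\mathbb E\beta_r\le5m\delta$.

The point $u_+^r(F)\in\mathcal S$ is within $\beta_r$ of $2c^r-Y^r$. By the choice of $c^{r+1}$,
$$
\|c^{r+1}-(2c^r-Y^r)\|_1\le\beta_r,\qquad \|c^{r+1}-u_+^r(F)\|_1\le2\beta_r. \tag{8}
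$$
Hence $\mathbb E\|X^r(F)-(2c^r-c^{r+1})\|_1\le6m\delta$. The sum $\sum_r2^{-r}(2c^r-c^{r+1})$ telescopes to $c-2^{-L}c^{L+1}\le c$. Together with (7), this gives, for all $j$ and $t$,
$$
\bar X_j(F)\le c_j+6m\delta,\qquad \bar X_j(t)\ge-\delta. \tag{9}
$$
By (1), $y_j(t;Z)\ge\epsilon c_j-7m\delta\ge\epsilon c_j/2$. This proves (i).

*Step II: incentives.* Let the pool be random. Shuffling preserves its law, so the pilot and the $L$ blocks are independent, and each block is distributed as in Lemma 3.4(b). The prices of round $r$ depend only on the pilot, the earlier blocks and auxiliary randomness. They are therefore independent of block $r$, including its depth. By Lemma 3.4(b),
$$
\mathbb E\,X(t)=\nabla\Psi_0(w(t)),\qquad \Psi_0(b)=\sum_r2^{-r}\,\mathbb E\,\frac1T\sum_s\Phi(b-p_s^r).
$$
The prices are bounded, so $\Psi_0$ is finite, convex and differentiable. The other terms of (6) do not depend on $t$, and they add a linear function to $(1-\epsilon)\Psi_0$. This proves (ii).

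*Step III: welfare.* By (8) and the Lipschitz property of $V$,
$$
V(c^{r+1})\ge W(u_+^r)-2\beta_r\ge2W(P^r)-W(X^r)-3\beta_r.
$$
Combining this with Lemma 4.2 gives
$$
\mathbb E\,W(X^r)\ge\mathbb E\big[2V(c^r)-V(c^{r+1})-2\ell\langle\tau,P^r(F)\rangle\big]-19m\delta.
$$
By (7) and (9), $\sum_r2^{-r}\,\mathbb EP^r_j(F)\le2c_j+14m\delta\le3c_j$. Summing with weights $2^{-r}$ and using (1),
$$
\mathbb E\,W(X)\ge\mathbb E\,V(c)-2^{-L}-6\ell\langle\tau,c\rangle-19m\delta\ge\mathbb E\,V(c)-8\epsilon.
$$
For a random pool we have $\mathbb E\tilde w(t)=w(t)$. Since $V(c)$ is a supremum of linear functionals of $\tilde w$, it follows that $\mathbb E\,V(c)\ge\mathrm{OPT}$.

We now pass from $\tilde w$ to $w$. As $\|X(t)\|_1\le2$,
$$
|\langle\tilde w(t)-w(t),X(t)\rangle|\le\sum\nolimits_j\tau_j|X_j(t)|+2\cdot\mathbf 1\{\|\tilde w(t)-w(t)\|>1\}.
$$
For $t\sim F$, (7) and (9) give $\mathbb E|X_j(t)|\le c_j+8m\delta\le2c_j$. The right side thus has expectation at most $2\epsilon/\ell+4me^{-2\Lambda^2}\le\epsilon$. Therefore $\mathbb E\langle w(t),\bar X(t)\rangle\ge\mathrm{OPT}-9\epsilon$.

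Finally, (9) and (1) give $y(t;Z)\ge(1-\epsilon)\bar X(t)$ entrywise. Since $w\ge0$ and $\mathrm{OPT}\le1$, this proves (iii).

*Step IV: sampling.* Make a fresh run on $Z$, and draw $t'\sim F$. Lemma 3.4(c) supplies $6$-estimates of $X(t)$ and $X(t')$. Substituting them into (6) gives a $13$-estimate of $y(t;Z)$. By Step I, Lemma 2.2 applies with $\kappa=\epsilon^3/(2m)$. This proves (iv). ∎

## 5 A Query-Efficient Bayesian Incentive Compatible Reduction

### 5.1 The Bayesian setting

Agents $i=1,\dots,n$ have independent types $t_i\sim F_i$ and risk-neutral quasi-linear utilities. An algorithm $A$, possibly randomized, maps type profiles to outcomes. We write $\mathrm{val}_i(A)=\mathbb E\,t_i(A(t_1,\dots,t_n))$. A reduction may sample the priors, evaluate a type on an outcome, and query $A$.

A mechanism is *BIC* if no type of any agent gains by misreporting, in expectation over the other agents' truthful reports and the mechanism's randomness. It is *$\epsilon$-BIC* if no such gain exceeds $\epsilon$.

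The distance between types is $\sup_o|t(o)-t'(o)|$. As in Hartline et al. (2015), a type space has *doubling dimension* at most $\Delta$ if every subset splits into at most $2^\Delta$ parts of at most half its diameter.

### 5.2 Surrogate selection with shared queries

A *surrogate distribution of size $m$* for agent $i$ is a random distribution $G_i$ with $\mathbb E\,G_i=F_i$. It puts weights $c_{ij}\ge\epsilon^2/m$ on at most $m$ types $s_{ij}$, which may repeat.

Given $G_1,\dots,G_n$, urn $j$ of agent $i$ is the law of $A(s_{ij},s_{-i})$ with $s_{-i}\sim\prod_{k\ne i}G_k$. Let $\mathrm{OPT}_i$, $K_{ij}$ and $y_i$ be the benchmark, batch sizes and rule of Section 4 for these urns, with prior $F_i$ and capacities $c_i$.

**Algorithm 2** (the reduction).

1. Draw $G_1,\dots,G_n$ independently. Draw depths $R_1,\dots,R_L$ as in a random pool, and set $H=2+2\sum_r(R_r+1)$.
2. Draw $Q\sim\mathrm{Poisson}(4HK)$. Draw $Q$ independent index profiles from $\prod_ic_i$, and query $A$ on the corresponding surrogate profiles.
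3. Call agent $i$ *supplied* if each of her indices $j$ occurred at least $HK_{ij}$ times. Let $\alpha_i$ be the probability of this event given step 1. Declare a supplied agent *active* with probability $(1-\epsilon)/\alpha_i$.
4. For each active $i$ and each $j$, take the first $HK_{ij}$ answers to queries in which her index was $j$. The first $(H-1)K_{ij}$ of them form list $j$ of her pool $Z_i$. Keep the next one as a *spare* outcome $o_{ij}$.
5. Given reports $t_i$, independently draw $J_i\sim y_i(t_i;Z_i)$ for active agents and $J_i\sim c_i$ for the others. Output $o=A(s_{1J_1},\dots,s_{nJ_n})$.

**Proposition 5.1.** With the payments of Section 6, Algorithm 2 is BIC and gives agent $i$ expected value at least $\mathbb E\,\mathrm{OPT}_i-11\epsilon$. It makes $O(m\epsilon^{-2}\log^6(m/\epsilon))$ expected queries. Apart from drawing the $G_i$, it takes expected time $\mathrm{poly}(n,m,1/\epsilon)$.

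*Proof.* Condition on $G_1,\dots,G_n$. Given the depths, the counts of agent $i$'s indices are independent Poisson variables with means $4HKc_{ij}\ge2HK_{ij}$. So $\alpha_i$ is an explicit product of Poisson tails. The Chernoff bound gives $\alpha_i\ge1-me^{-\ell}\ge1-\epsilon$, so step 3 is well defined.

Agent $i$ is active with probability exactly $1-\epsilon$ whatever the depths. Conditioning on her being active therefore does not change their law. Moreover, given the depths, her own index sequence and her activation coin, the answers are independent samples from her urns. Thus, given that she is active, $Z_i$ is a random pool, and the spare outcomes are samples from the urns independent of $Z_i$.

The pools of different agents are dependent. However, condition on everything in steps 1–4. By Theorem 4.1(i), the index $J_k$ of each truthful agent $k\ne i$ has law exactly $c_k$. These indices are independent of each other and of $J_i$, since the types and the randomness of step 5 are independent. So, given steps 1–4 and $J_i=j$, the final outcome has the law of urn $j$ of agent $i$.

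It follows that an active agent of type $t$ who reports $t'$ has expected value
$$
\langle w(t),\nabla\Psi(w(t'))\rangle, \tag{10}
$$
where $w$ and $\Psi$ refer to her urns. Section 6 derives BIC from (10).

Theorem 4.1(iii) bounds her expected value below by $(1-\epsilon)(\mathrm{OPT}_i-10\epsilon)\ge\mathrm{OPT}_i-11\epsilon$. The expected number of queries is $4K(2+4L)+1$, and $K=O(m\ell^5/\epsilon^2)$. The time bound follows from Theorem 4.1(iv), because the depths have geometric tails. ∎

### 5.3 The end-to-end reduction

**Theorem 5.2 (main theorem).** Let $n$ agents have independent types and values in $[0,1]$, and let $0<\epsilon\le1/2$. In each case below, there is a reduction that turns any algorithm $A$ into an exactly BIC mechanism giving every agent $i$ expected value at least $\mathrm{val}_i(A)-\epsilon$. Its expected total number of queries $q$, payments included, is as follows.

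(a) Suppose each type space is partitioned into at most $N$ cells of diameter at most $\epsilon/2$, and the cell of a type can be computed efficiently. This includes type spaces with at most $N$ types. Then $q=O(N\epsilon^{-2}\log^6(N/\epsilon))$.

(b) Suppose each type space has doubling dimension at most a fixed $\Delta\ge2$. Then $q=\tilde O(\epsilon^{-\Delta-2})$. No access to the metric is needed.

(c) Suppose that, for a fixed $d\ge4$, types are vectors $t\in[0,1]^d$ and agent $i$'s value is $\langle t,\phi_i(o)\rangle$ with $\phi_i(o)\in[0,1]^d$. Then $q=\tilde O(\epsilon^{-d/2-2})$.

The expected running time is polynomial in $n$, $1/\epsilon$ and, in case (a), $N$. All queries except the last are non-adaptive and independent of the reports.

*Proof.* In each case we construct surrogate distributions with $\mathbb E\,\mathrm{OPT}_i\ge\mathrm{val}_i(A)-2\epsilon-\eta$. Here $\eta$ is the cell diameter in case (a), and $\eta=0$ otherwise. The theorem then follows from Proposition 5.1, run with $\epsilon$ replaced by a power of two in $[\epsilon/52,\epsilon/26]$.

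Let $W_1$ denote the Wasserstein distance. Assigning urns along a coupling of $F_i$ and $G_i$ shows that
$$
\mathrm{OPT}_i\ge\sum\nolimits_jc_{ij}w_j(s_{ij})-W_1(F_i,G_i).
$$
The sum has expectation $\mathrm{val}_i(A)$, because the $G_k$ are independent with means $F_k$. For (a) and (b) it is therefore enough to bound $\mathbb E\,W_1(F_i,G_i)$. We use the fact that the empirical distribution of $M$ samples on $k$ cells has expected total variation error at most $\frac12\sqrt{k/M}$.

(a) Draw $N/\epsilon^2$ samples from $F_i$. In each occupied cell choose one sample uniformly, and give it the cell's empirical frequency. This is a surrogate distribution of size $N$, and $\mathbb E\,W_1\le\eta+\epsilon/2$.

(b) Let $G_i$ be uniform on $m=\lceil L^2\epsilon^{-\Delta}\rceil$ independent samples. We use the standard multiscale bound (Dudley 1969). Take nested partitions whose $k$-th level has at most $2^{k\Delta}$ cells, each of diameter at most $2^{-k}$. Match mass within cells, from level $L$ upward. This gives a coupling that separates the two points at level $k$ with probability equal to the total variation error at that level. Hence
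$$
\mathbb E\,W_1\le2^{-L}+\sum_{k=1}^L2^{1-k}\cdot\tfrac12\sqrt{2^{k\Delta}/m}\le\epsilon+\frac{L\,\epsilon^{1-\Delta/2}}{\sqrt m}\le2\epsilon.
$$

(c) Again let $G_i$ be uniform on $m$ independent samples. We follow the duality argument of Chizat et al. (2020) for empirical transport costs; see also Manole and Niles-Weed (2021). It rests on the following consequence of Bronshtein's (1976) entropy bound and chaining. If $\nu_m$ is the empirical measure of $m\ge2$ samples from a law $\nu$ on $[0,1]^d$, with $d\ge4$, then
$$
\mathbb E\sup_\psi\int\psi\,d(\nu-\nu_m)\le C_d\,m^{-2/d}\log m, \tag{11}
$$
where $\psi$ ranges over convex $\sqrt d$-Lipschitz functions.

Condition on the other agents' $G_k$, and let $a(s)=\mathbb E\,\phi_i(A(s,s_{-i}))$. Let $\nu$ be the law of $a(s)$ for $s\sim F_i$, and let $\nu_m$ be uniform on the points $a(s_{ij})$. For prices $p$, put
$$
u(t)=\max_j\big(\langle t,a(s_{ij})\rangle-p_j\big),\qquad \psi(z)=\sup_{t\in[0,1]^d}\big(\langle t,z\rangle-u(t)\big).
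$$
Then $\psi$ is convex and $\sqrt d$-Lipschitz, and $\psi(a(s_{ij}))\le p_j$. Therefore
$$
\mathbb E_{s\sim F_i}\langle s,a(s)\rangle\le u(F_i)+\int\psi\,d\nu\le u(F_i)+\frac1m\sum_jp_j+\int\psi\,d(\nu-\nu_m).
$$
By Kantorovich duality, the infimum of $u(F_i)+\frac1m\sum_jp_j$ over $p$ is $\mathrm{OPT}_i$. The left side has expectation $\mathrm{val}_i(A)$. By (11), some $m=\tilde O(\epsilon^{-d/2})$ gives $\mathbb E\,\mathrm{OPT}_i\ge\mathrm{val}_i(A)-\epsilon$. ∎

## 6 Implicit Payments without Further Queries

We use the standard path-integral payment (see Babaioff et al. 2013; Dughmi et al. 2021). The implementation of Dughmi et al. reruns the allocation rule once per agent. The spare outcomes let us avoid those queries.

An inactive agent pays nothing, and her report is ignored. For an active agent $i$ with report $t'$, draw $\lambda$ uniformly from $[0,1]$, and draw $J'\sim y_i(\lambda t';Z_i)$. This is allowed because Theorem 4.1 covers every valuation with values in $[0,1]$. Charge her
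$$
t'(o)-t'(o_{iJ'}).
$$

Condition on the $G_k$ and on her being active, and write $w'=w(t')$. We have $w(\lambda t')=\lambda w'$, and the spare outcomes are independent of $Z_i$. By (10) and Theorem 4.1(ii), her expected payment is
$$
\langle w',\nabla\Psi(w')\rangle-\int_0^1\langle w',\nabla\Psi(\lambda w')\rangle\,d\lambda=\langle w',\nabla\Psi(w')\rangle-\Psi(w')+\Psi(0).
$$
If her true type is $t$, her expected utility is
$$
\Psi(w')+\langle w(t)-w',\nabla\Psi(w')\rangle-\Psi(0)\ \le\ \Psi(w(t))-\Psi(0),
$$
by convexity. Equality holds at $t'=t$. The conditioning event does not depend on her report, so the mechanism is BIC. This completes the proof of Proposition 5.1.

A truthful agent's realized utility is always nonnegative. Her expected payment is nonnegative by convexity, although a realized payment can be negative.

## 7 Lower Bounds

In this section a reduction may query adaptively, know the priors, and use unlimited computation. It must output an outcome that $A$ returned during the execution. This is the only way to guarantee feasibility under an unknown general constraint (Gergatsouli et al. 2019), and Algorithm 2 complies with it.

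Call a reduction *$\epsilon$-good* if, for every deterministic $A$, it is $\epsilon$-BIC and loses at most $\epsilon n$ in total expected welfare. Its *cost* $q$ is the supremum over $A$ of its expected number of queries on a random truthful profile.

**Theorem 7.1.** Let $0<\epsilon\le1/100$.

(a) If $N\ge401$ and $n\ge9\epsilon^{-2}\big(1+\ln(N/\epsilon^2)\big)$, there is a setting with $n$ agents and at most $N$ types per agent in which every $\epsilon$-good reduction has cost $\Omega(N/\epsilon^2)$.

(b) For every integer $\Delta\ge1$, there is a single-agent setting of doubling dimension at most $\Delta$ in which every $\epsilon$-good reduction has cost $\Omega((24\epsilon)^{-\Delta})$.

As in Gergatsouli et al., incentives force the mechanism to find a hidden outcome for certain types. We combine this idea with a selection-bias bound in the style of Russo and Zou (2016), and with the change of measure used for bandits by Auer et al. (2002).

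*Proof of (a).* Let $\gamma=12\epsilon$ and $M=\lfloor(N-1)/2\rfloor$. Each agent has a uniform prior on $M$ *owner* types and $M+1$ *rival* types. Draw independent uniform injections $\pi_i$ from owners to rivals, and define
$$
w_i(t,s)=\begin{cases}\frac12+\gamma&\text{if $s$ is an owner and }t=s,\\ \frac12+2\gamma&\text{if $s$ is an owner and }t=\pi_i(s),\\ \frac12&\text{otherwise.}\end{cases}
$$
An outcome $o$ lists a value $o_i(t)\in\{0,1\}$ for every agent and type. For each profile $s$, fix $A(s)$ by drawing these bits independently with means $w_i(t,s_i)$. This is a distribution over deterministic algorithms, and all expectations below include it. We may assume that no query is repeated and that $q\le N/\epsilon^2$.

Suppose the output is the answer to the $I$-th query, made at profile $s$. Say that agent $i$ has a *hit* if $s_i$ is an owner and $\pi_i(s_i)=t_i$.

*Step I: a test function.* For an owner $b$, let
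$$
\chi_i(b,o)=o_i(b)-o_i(\pi_i(b)),\qquad \chi_i(\pi_i(b),o)=-\chi_i(b,o).
$$
Let $\chi_i=0$ on the unmatched rival. Adding the two $\epsilon$-BIC constraints between $b$ and $\pi_i(b)$ cancels the payments. Summing over $b$ gives $\mathbb E\,\chi_i(t_i,o)\ge-\epsilon$ for the output $o$.

Put $\psi_i(t,o)=\chi_i(t,o)+o_i(t)-\frac12\in[-\frac32,\frac32]$. The algorithm gives each agent expected value at least $\frac12+\frac\gamma3$. Hence
$$
\frac1n\sum_i\mathbb E\,\psi_i(t_i,o)\ge\frac\gamma3-2\epsilon=2\epsilon. \tag{12}
$$
On the other hand, fix the types and the injections, and consider the answer to a fresh query $s$. The mean of $\psi_i(t_i,A(s))$ is $3\gamma$ if $s_i$ is an owner with $\pi_i(s_i)=t_i$. In every other case it is $0$.

*Step II: hits are frequent.* Let $\xi_k$ be $\frac1n\sum_i\psi_i$ evaluated on the $k$-th answer, minus its mean given the types, the injections and the past. The agents' bits are independent, so Hoeffding's lemma bounds the conditional mean of $e^{\theta\xi_k}$ by $e^{9\theta^2/(8n)}$. Summing over the queries made,
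$$
\mathbb E\sum_kk^{-2}e^{\theta\xi_k-9\theta^2/(8n)}\le e.
$$
Keep only the term $k=I$, take logarithms, and apply Jensen's inequality with $\mathbb E\ln I\le\ln q$. This gives $\theta\,\mathbb E\xi_I\le9\theta^2/(8n)+2\ln q+1$. Optimizing over $\theta>0$ yields
$$
\mathbb E\xi_I\le3\sqrt{(1+\ln q)/n}\le\epsilon.
$$
By (12), some agent $i$ has a hit with probability at least $\epsilon/(3\gamma)=1/36$.

*Step III: hits are expensive.* Abort any execution that attempts more than $Q=\lceil100q\rceil$ queries. This lowers the hit probability by at most $1/100$.

Fix the types and the other agents' injections. A hit requires $t_i$ to be a rival in the image of $\pi_i$. Given this, $\pi_i$ can be generated as follows. Draw a uniform bijection $\pi^0$ from the owners to the rivals other than $t_i$, and a uniform owner $b$. Obtain $\pi^b$ by redirecting $b$ to $t_i$.

Fix $\pi^0$. Let $\mathbb P_0$ and $\mathbb P_b$ be the laws of the truncated execution under $\pi^0$ and $\pi^b$. Let $Q_b$ count the queries with $s_i=b$. Only these queries distinguish the two laws, and they do so in two bits, whose means are exchanged between $\frac12$ and $\frac12+2\gamma\le\frac34$.

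The divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le38\gamma^2\,\mathbb E_0Q_b$. The events that the output comes from a query with $s_i=b$ are disjoint for different $b$, and $\sum_bQ_b\le Q$. Pinsker's inequality, averaged over $b$, therefore gives
$$
\frac1{36}-\frac1{100}\le\frac1M+\sqrt{\frac{19\gamma^2Q}{M}}.
$$
Since $M\ge200$, we get $Q=\Omega(M/\gamma^2)$. As $Q\le101q$, part (a) follows. ∎

*Proof of (b).* Let $\gamma=12\epsilon$ again. Take as types $2M+1\ge(2\gamma)^{-\Delta}-1$ points of a grid of spacing $2\gamma$ in $[0,1]^\Delta$. Outcomes are all functions from these points to $[0,1]$ that are $1$-Lipschitz in $\ell_\infty$, and type $t$ values $o$ at $o(t)$. The induced metric is $\ell_\infty$, so the doubling dimension is at most $\Delta$.

Choose owners, rivals and $\pi_1$ as above, and let $A(s)=w_1(\cdot,s)$, which is $1$-Lipschitz. The answers now have no noise, so (12) gives a hit with probability at least $1/18$. The executions under $\pi^0$ and $\pi^b$ agree until $b$ is queried, and a hit requires that query. Truncating as before gives $1/18-1/100\le Q/M$. Hence $q=\Omega(M)$. ∎

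## 8 Summary and Future Directions

With $N$ types per agent and sufficiently many agents, the expected query complexity of Bayesian black-box reductions under general feasibility constraints is $\tilde\Theta(N/\epsilon^2)$. The upper bound is exactly BIC, and the lower bound allows $\epsilon$-BIC. In this regime, exact incentive compatibility therefore costs at most a polylogarithmic factor in queries.

Three limitations remain.

- *The exponent for continuous types.* For integer doubling dimension $\Delta\ge2$, we place the optimal exponent between $\Delta$ and $\Delta+2$ but do not determine it. We prove no lower bound for linear valuations.
- *Few agents.* Theorem 7.1(a) needs many agents, so that no observed outcome is unusually good for most of them. With few agents, a reduction might profit from choosing among realized outcomes.
- *Other resources.* Our query bounds hold in expectation. The running time and the number of samples from the priors are polynomials of high degree, which we have not optimized.
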